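# Accelerating Elo: Local Ratings That Reach the Cramér–Rao Bound in Optimal Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Rating systems such as Elo are local: each player carries a few numbers, and a game changes only those of the two opponents. The known guarantees for Elo are competitive with offline estimation on well-connected match graphs, but they degrade quickly with the inverse spectral gap $\chi_1$. We show that locality costs nothing in accuracy, and we determine what it costs in time. We introduce a local rating system with four numbers per player, one of which is a momentum. On every connected match graph, in the Bradley–Terry and Thurstone models, its mean squared error is within a factor $1+\varepsilon$ of the Cramér–Rao bound after $\mathcal O_\varepsilon(\chi\log(2+\chi))$ games per player. Here $\chi=\sqrt{\chi_1\chi_2}$, and $2\chi_2\le2\chi_1$ is the largest effective resistance of an edge. This burn-in is optimal in the worst case, logarithm included, even among local systems with unlimited memory. By contrast, Elo with bounded steps can need order $\chi^2$ games per player just to make its error small.

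## 1 Introduction

Pairwise comparisons are used to rank chess players, users of online games and, increasingly, machine learning models. The pools are large and results arrive continuously, which favors the Elo system [5]. After a game, the winner takes some points from the loser, and nobody else is affected. No history is stored, and no global problem is solved.

However, Elo transports rating points by diffusion, which is slow when opponents are matched by region, league or level. Measure time $T$ in games per player, and let $\chi_1$ be the inverse spectral gap of the match graph. The general guarantee of Olesker-Taylor and Zanetti [16] bounds the squared error per player of time-averaged Elo by $\tilde{\mathcal O}(\chi_1^2/T)$. On a square grid with $n$ players this is $\tilde{\mathcal O}(n^2/T)$, whereas the Cramér–Rao bound is of order $(\log n)/T$. This leaves two questions open. Can a local system be as accurate as the best offline estimator on every graph? If so, how long must it run?

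We answer both. Momentum accelerates linear diffusion, but the rating problem is nonlinear. Linearization errors that are harmless on each edge add up across the graph, and the usual quadratic bound on them is negligible only for $T\gg\chi_1$. We therefore use a score whose mean has no curvature at the truth. The remaining error is cubic, and an inequality on effective resistances makes it negligible at exactly the accelerated time scale.

We make four contributions. **(1)** We give a local rating system that attains the Cramér–Rao bound up to $1+\varepsilon$ on every connected graph, after a burn-in of order $\chi\log(2+\chi)$ with no other dependence on $n$. **(2)** We prove the same efficiency for every individual skill difference once, in addition, $T\gg\chi_2\sqrt n$. **(3)** We show that no local system has a shorter worst-case burn-in. **(4)** We exhibit a graph on which Elo is quadratically slower, up to the logarithm.

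Sec. 3.1 sets up the model and Sec. 3.2 defines the dynamic. The guarantees are in Sec. 3.4, and Sec. 4 gives the procedure run by each player. Proofs are in the Appendix.

## 2 Related Work

**Offline estimation.** Shah et al. [20] bound the Euclidean error of the maximum likelihood estimator through the spectral gap. Hendrickx, Olshevsky and Saligrama [11, 12] show that effective resistances govern the error when every edge carries many games. Entrywise guarantees on general graphs appear in [4, 10, 22]. All these estimators work on the stored table of results.

**Analysis of Elo.** The Markov chain analysis of [16] treats projected, time-averaged Elo in the Bradley–Terry model [2], and Zanetti [23] extends it to evolving skills. We keep the skills fixed and ask what the best local rule can achieve.

**Accelerated gossip.** Our linear dynamic is the continuized acceleration of Even et al. [6], written in position and velocity variables. We tune it through $\chi_1,\chi_2$ as in Nabli, Belilovsky and Oyallon [15]. As in both works, the effective resistance controls the variance of a momentum update. Lower bounds based on the finite speed of information are also familiar in this area [19].

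**Single-pass estimation.** Averaging [18] and one-step corrections [21] are the classical routes to asymptotic efficiency. Jain et al. [14] accelerate streaming least squares, and Chen, Ding and Fang [3] extend acceleration to generalized linear prediction. These two papers bound the excess risk, which here corresponds to the error in the Laplacian norm. Even an optimal bound in that norm yields only $\chi_1/T$ per player, so it says nothing for $T<\chi_1$. We also borrow the normalization behind Halley's method [8] and the description of stochastic gradient noise by a Volterra equation [17]. In the logistic case, our final weights are those of local case-control sampling [7].

**Notations:** $\mathbf e_i$ is a basis vector, $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$, $M^+$ is a pseudo-inverse, and $\|x\|_M^2=x^\mathsf TMx$. Positive constants $c,C$ depend only on the link $F$ and the gap bound $B$ introduced below.

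*Table 1: Guarantees on the squared error per player, in our normalization. The first two rows omit constants and logarithms, and the first concerns a fixed design. $TH$ is the Fisher information.*

| Method | Local | Error | Nontrivial or valid from |
|---|---|---|---|
| Maximum likelihood [20] | no | $\chi_1/T$ | $T\gtrsim\chi_1$ |
| Averaged Elo [16] | yes | $\chi_1^2/T$ | $T\gtrsim\chi_1^2$ |
| **This work** | yes | $(1+\varepsilon)\,\mathrm{Tr}(H^+)/(nT)$ | $T\gtrsim_\varepsilon\chi\log(2+\chi)$ |

## 3 Method

### 3.1 Model for a pool of players

There are $n\ge2$ players with unknown skills $\theta\in\mathbf 1^\perp$. The pairs who can meet form a connected graph with edge set $\mathcal E$, oriented arbitrarily. A pair $e=(i,j)$ plays at rate $\lambda_e>0$. We write $b_e=\mathbf e_i-\mathbf e_j$ and $\Delta_e=b_e^\mathsf T\theta$. A game has outcome $s=+1$ if $i$ wins and $s=-1$ otherwise, with probability $F(s\Delta_e)$.

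**Definition 3.1 (Laplacian and resistances).** We set
$$\Lambda=\sum_e\lambda_eb_eb_e^\mathsf T,\qquad R_e=b_e^\mathsf T\Lambda^+b_e,\qquad \mathcal R=\sum_e\lambda_eR_e^3,$$
$$\chi_1=\|\Lambda^+\|,\qquad\chi_2=\tfrac12\max_eR_e,\qquad\chi=\sqrt{\chi_1\chi_2}.$$

We choose the time unit so that $\mathrm{Tr}\,\Lambda=n$, which means one game per player per unit of time on average. Then $\sum_e\lambda_e=n/2$, while $\sum_e\lambda_eR_e=\mathrm{Tr}(\Lambda^+\Lambda)=n-1$. The $\lambda$-weighted mean of $R_e$ is thus at least $1$, and
$$\tfrac12\le\chi_2\le\chi\le\chi_1,\qquad n/2\le\mathcal R\le4\chi_2^2n.\tag{1}$$

The Fisher information of the games played up to time $T$ is $TH$, where
$$H=H(\theta)=\sum_e\lambda_e\,\iota_e\,b_eb_e^\mathsf T,\qquad\iota_e=\frac{F'(\Delta_e)^2}{F(\Delta_e)F(-\Delta_e)}.$$

**Definition 3.2 (Local rating system).** Each player has a state, which evolves on its own between that player's games. At a game, the states of the two opponents are replaced by functions of these two states, the outcome and the time. The estimate $\hat\theta_i$ is a function of the state of player $i$ at time $T$.

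In our lower bounds, states may be arbitrarily large, and the rules may depend on the whole graph, on $T$ and on shared randomness.

### 3.2 Rating dynamic

Time is divided into phases. During a phase, player $i$ holds a frozen anchor $a^i$, a position $x^i$ and a velocity $v^i$. The anchors of the two opponents determine an offset $r(e,s)$ and a weight $w(e,s)>0$. Let $N^{e,s}$ count the games on $e$ with outcome $s$. Starting from $x=v=0$, we run
$$\begin{aligned}dx_t&=v_t\,dt+\alpha\sum_{e,s}b_e\,g_t(e,s)\,dN^{e,s}_t,\\ dv_t&=-\eta v_t\,dt+\beta\sum_{e,s}b_e\,g_t(e,s)\,dN^{e,s}_t,\\ g_t(e,s)&=r(e,s)-w(e,s)\,b_e^\mathsf Tx_{t-}.\end{aligned}\tag{2}$$

To specify $r$ and $w$, let $B$ be a bound on the gaps $|\Delta_e|$, and let $[y]$ denote $y$ clipped to $[-B-1,B+1]$. On this interval define
$$\psi(y)=\frac{F(-y)}{\sqrt{F'(y)}},\qquad\omega(y)=\frac{F'(y)^{3/2}}{F(y)F(-y)}.$$
Extend $\psi$ to $\mathbb R$ by its tangent lines, and put $\psi_s(y)=s\,\psi(sy)$. Lemma B.1 gives constants with $0<\underline c\le-\psi'\le\overline c$.

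**Anchor phases.** Start from $a_0=0$. Phase $k=1,\dots,J$ has length $\tau_k$ and uses
$$w=1,\qquad r(e,s)=\psi_s(b_e^\mathsf Ta_{k-1}),\qquad a_k=a_{k-1}+\frac1{\overline c\,\tau_k}\int_0^{\tau_k}x_t\,dt.\tag{3}$$

**Last phase.** It takes the remaining time $\tau=T-\sum_k\tau_k$. With $\hat\Delta_e=[b_e^\mathsf Ta_J]$, it uses
$$w(e,s)=-\omega(\hat\Delta_e)\psi_s'(\hat\Delta_e),\qquad r(e,s)=\omega(\hat\Delta_e)\psi_s(\hat\Delta_e)+w(e,s)\hat\Delta_e.\tag{4}$$
The output is the tail average $\hat\theta=\frac1{\tau-t_0}\int_{t_0}^\tau x_t\,dt$.

### 3.3 Informal explanation through the logistic case

Let $F(y)=1/(1+e^{-y})$, so that $\psi(y)=e^{-y/2}$. When $i$ beats $j$, Elo transfers an amount proportional to $F(x^j-x^i)$. Our last phase transfers an amount proportional to
$$F(-y)\Big(1-\tfrac12(x^i-x^j-y)\Big),\qquad y=[a^i-a^j],$$
and also gives opposite velocities to the two players. The transfer is affine in the current ratings, which is what allows acceleration.

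The choice of this affine rule matters. The anchor error on an edge is of order $\sqrt{R_e/T}$. If the mean linearization error is the $k$-th power of this quantity, the squared bias of the ratings is bounded by a multiple of $\chi_1\sum_e\lambda_e(R_e/T)^k$. Lemma B.2 shows that $\sum_e\lambda_eR_e^2\le8\,\mathrm{Tr}\,\Lambda^+$. Relative to the Cramér–Rao bound, this gives $\chi_1/T$ for $k=2$, but $\chi_1\chi_2/T^2$ for $k=3$. Dividing the Elo residual by $\sqrt{F'}$ is what yields $k=3$.

### 3.4 Theoretical analysis

**Assumption 3.3 (Poisson games).** The $N^{e,s}$ are independent Poisson processes with rates $\lambda_{e,s}=\lambda_eF(s\Delta_e)$.

**Assumption 3.4 (Link).** The function $F:\mathbb R\to(0,1)$ is smooth and log-concave, with $F'>0$ and $F(-y)=1-F(y)$.

**Assumption 3.5 (Bounded gaps).** The skills lie in $\Theta=\{\theta\perp\mathbf 1:\max_e|\Delta_e|\le B\}$.

Assumption 3.4 covers the logistic link (Bradley–Terry) and the Gaussian link (Thurstone). Assumption 3.5 constrains only pairs who can meet.

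**Proposition 3.6 (Convergence guarantees).** *Under Assumptions 3.3–3.5, there are constants $\varepsilon_0\le1/8$, $C_0$, $C_1$ and $C$, depending only on $F$ and $B$, with the following property. Let $0<\varepsilon\le\varepsilon_0$ and*
$$T\ge C_0\,\varepsilon^{-2}\chi\log(\chi/\varepsilon).$$
*Put $\delta=\underline c/(4\overline c)$ and choose*
$$\alpha=\varepsilon,\qquad\beta=\varepsilon^2/\chi_2,\qquad\eta=\varepsilon/\chi,$$
$$J=\lceil\delta^{-1}\log T\rceil,\qquad\tau_k=C_1/\eta+\delta\varepsilon T(1-\delta)^{J-k},\qquad t_0=\varepsilon T.$$
*Then, for every $Q\succeq0$, with $q_*=\|(\Lambda^+)^{1/2}Q(\Lambda^+)^{1/2}\|$,*
$$\mathbb E\|\hat\theta-\theta\|_Q^2\le(1+C\varepsilon)\frac{\mathrm{Tr}(QH^+)}T+\frac{C\,q_*\mathcal R}{\varepsilon^6T^3}.\tag{5}$$
*In particular:*

- ***(total error)*** *if also $T\ge\varepsilon^{-7/2}\chi$, then $\mathbb E\|\hat\theta-\theta\|^2\le(1+C\varepsilon)\,\mathrm{Tr}(H^+)/T$;*
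- ***(all contrasts)*** *if also $T\ge\varepsilon^{-7/2}\chi_2\sqrt n$, then $\mathbb E(\hat\theta-\theta)(\hat\theta-\theta)^\mathsf T\preceq(1+C\varepsilon)\,H^+/T$.*

Appendix C contains the proof. The next statement, proved in Appendix D, shows that neither the accuracy nor the worst-case time can be improved.

**Proposition 3.7 (Lower bounds).** *Under Assumptions 3.3 and 3.4:*

- ***(accuracy)*** *Let $0<\varepsilon<1$, let $\theta_0\perp\mathbf 1$ have gaps at most $B-\varepsilon$, and let $T\ge C\varepsilon^{-3}\chi_2\log n$. For any estimator, local or not, there is $\theta\in\Theta$ with $\max_e|b_e^\mathsf T(\theta-\theta_0)|\le\varepsilon$ and*
$$\mathbb E\|\Pi(\hat\theta-\theta)\|^2\ge(1-C\varepsilon)\,\mathrm{Tr}(H(\theta_0)^+)/T.$$
- ***(time)*** *For each integer $m\ge2$ there is a match graph with $\chi_1\asymp m^2$, $\chi_2\asymp1$ and $\mathrm{Tr}(H^+)\le Cn$ on $\Theta$, on which every local rating system satisfies*
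$$\sup_{\theta\in\Theta}\mathbb E\|\Pi(\hat\theta-\theta)\|^2\ge\frac{cn}{\sqrt m}\qquad\text{for all }0<T\le\tfrac1{40}m\log_2m.$$
- ***(Elo)*** *For each even $n\ge4$ there are a match graph with $\chi_1\asymp n$, $\chi_2=1$ and $\mathrm{Tr}(H^+)\le Cn$, and a $\theta\in\Theta$, with the following property. Run Elo from zero with any step sizes in $[0,K]$, and output any weighted average of its past rating vectors. Then $\mathbb E\|\hat\theta-\theta\|^2\ge nB^2/16$ for all $T\le Bn/(8K)$.*

### 3.5 Interpretation and comparison with Elo

In the second lower bound we have $\chi\asymp m$. At a time of order $\chi\log\chi$, every local system still misses the Cramér–Rao bound by a factor of at least $c\sqrt\chi$. For fixed $\varepsilon$, the optimal worst-case burn-in is therefore $\Theta(\chi\log\chi)$ as $\chi\to\infty$. Particular graphs may admit faster local systems.

Table 2 lists examples, all with $\chi_2\asymp1$. In the first three rows, the extra condition for all contrasts does not change the order of the burn-in.

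*Table 2: Orders of magnitude, with time in games per player.*

| Graph | $\chi_1$ | Cramér–Rao bound per player | Bound of [16] nontrivial from | Our system efficient from |
|---|---|---|---|---|
| Ring | $n^2$ | $n/T$ | $n^4$ | $n\log n$ |
| Square grid | $n$ | $(\log n)/T$ | $n^2$ | $\sqrt n\log n$ |
| Two clubs (Appendix D.3) | $n$ | $1/T$ | $n^2$ | $\sqrt n\log n$ |
| Cubic grid | $n^{2/3}$ | $1/T$ | $n^{4/3}$ | $n^{1/3}\log n$ |

## 4 Implementation

**Algorithm 1.** Player $i$ stores $a^i,x^i,v^i$ and a running integral $z^i$, all initially zero.

1. **Between games,** follow $\dot x^i=v^i$, $\dot v^i=-\eta v^i$ and $\dot z^i=x^i$.
2. **When $i$ beats $j$,** compute $g$ as follows.
   - In an anchor phase, $g=\psi(a^i-a^j)-(x^i-x^j)$.
   - In the last phase, $g=\omega(y)\big(\psi(y)+\psi'(y)(x^i-x^j-y)\big)$ with $y=[a^i-a^j]$.

   Add $(\alpha g,\beta g)$ to $(x^i,v^i)$ and subtract it from $(x^j,v^j)$.
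3. **At the end of anchor phase $k$,** add $z^i/(\overline c\,\tau_k)$ to $a^i$, and reset $x^i,v^i,z^i$ to zero.
4. **In the last phase,** reset $z^i$ at time $t_0$, and output $z^i/(\tau-t_0)$ at the end.

Step 1 has a closed form and the phase boundaries are deterministic, so a timestamp lets each player update lazily. Proposition 3.6 remains valid if $\chi_1\ge\chi_2$ are replaced by upper bounds, since the proof uses them only as such.

The horizon need not be known. Run one copy on each interval $[\varepsilon T_k,T_k]$ with $T_k=(1+\varepsilon)^k$, and publish the latest completed output. This loses a factor $1+\mathcal O(\varepsilon)$ and keeps $\mathcal O(\varepsilon^{-1}\log\varepsilon^{-1})$ copies active.

## 5 Conclusion

A local rating system with constant memory per player can be statistically efficient on every connected match graph, and the worst-case time this requires is $\Theta(\chi\log\chi)$. Our results are theoretical. They assume fixed skills and a schedule that does not react to outcomes, and we have not optimized the dependence on $B$ or $\varepsilon$. Finding the best burn-in for each individual graph remains open.

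# Appendix

## A Notations

The iterates of the algorithm lie in $\mathbf 1^\perp$, and matrices are viewed as acting on this space. The compensated processes are $\tilde N^{e,s}_t=N^{e,s}_t-\lambda_{e,s}t$. For an array $f(e,s)$, we write
$$\langle f\rangle_e=\sum_sF(s\Delta_e)f(e,s),\qquad|f|_\lambda^2=\sum_{e,s}\lambda_{e,s}f(e,s)^2.$$
The $L^6$ norm of a random variable is $\|\cdot\|_6$. For a random vector $Z$, we use the two norms
$$\mathsf N(Z)=\big(\mathbb E\|Z\|_\Lambda^2\big)^{1/2},\qquad\mathsf M(Z)=\sup_{\|h\|_{\Lambda^+}\le1}\|h^\mathsf TZ\|_6.$$
Thus $\|b_e^\mathsf TZ\|_6\le\sqrt{R_e}\,\mathsf M(Z)$. By duality, a deterministic linear map multiplies $\mathsf M$ by at most its operator norm for $\|\cdot\|_\Lambda$.

## B Technical Preliminaries

**Lemma B.1 (A score without curvature).** *There are constants with $0<\underline c\le-\psi'\le\overline c$ on $\mathbb R$. Let $\Psi_e(y)=\sum_sF(s\Delta_e)\psi_s(y)$ and $c_e=\sqrt{F'(\Delta_e)}$. Then*
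$$\Psi_e(\Delta_e)=0,\qquad-\Psi_e'(\Delta_e)=c_e\in[\underline c,\overline c],\qquad\Psi_e''(\Delta_e)=0,$$
*and $|\Psi_e(\Delta_e+z)+c_ez|\le C|z|^3$ for all $z\in\mathbb R$.*

*Proof.* Log-concavity at $-y$ and symmetry give $F(-y)F''(y)\ge-F'(y)^2$. On the compact interval $[-B-1,B+1]$ we therefore have
$$-\psi'(y)=\sqrt{F'(y)}+\frac{F(-y)F''(y)}{2F'(y)^{3/2}}\ge\tfrac12\sqrt{F'(y)}.$$
This gives $\underline c$ and $\overline c$. On the same interval, $\Psi_e(y)=(F(\Delta_e)-F(y))/\sqrt{F'(y)}$, and differentiating gives the three identities. The last bound follows from Taylor's formula if $|z|\le1$, and from $|\Psi_e'|\le\overline c$ otherwise. ∎

Consequently, the weights in (3) and (4), and the numbers $\iota_e$, all lie in an interval $[w_-,w_+]$ with $0<w_-\le1\le w_+$ depending only on $F$ and $B$.

**Lemma B.2 (Second moment of the resistances).** $\sum_e\lambda_eR_e^2\le8\,\mathrm{Tr}\,\Lambda^+$.

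*Proof.* For $t>0$ let $S_t=\{i:\Lambda^+_{ii}>t\}$. We claim that
$$\sum_e\lambda_e(R_e-4t)_+\le|S_t|.$$
This is clear if $S_t$ contains every player, so assume it does not.

Equip functions modulo constants with the norm $\|\cdot\|_\Lambda$. This space is the orthogonal sum of the functions vanishing outside $S_t$ and the functions harmonic on $S_t$. The squared norm $R_e$ of the functional $f\mapsto b_e^\mathsf Tf$ splits accordingly as $R_e'+R_e''$. Summing over an orthonormal basis of the first subspace gives $\sum_e\lambda_eR_e'=|S_t|$.

Now let $f\perp\mathbf 1$ be harmonic on $S_t$ with $\|f\|_\Lambda\le1$. Outside $S_t$ we have $f_i^2\le\Lambda_{ii}^+\le t$. By the maximum principle, $f_i^2\le t$ for all $i$. Hence $R_e''\le4t$, which proves the claim. Integrating it over $t>0$ proves the lemma. ∎

**Lemma B.3 (Weighted least squares).** *Let $A=\sum_e\lambda_e\langle w\rangle_eb_eb_e^\mathsf T$ with $w\ge\underline w>0$. For any array $f$,*
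$$\Big\|A^+\sum_{e,s}\lambda_{e,s}f(e,s)b_e\Big\|_\Lambda^2\le\underline w^{-2}\sum_e\lambda_e\langle f\rangle_e^2\le\underline w^{-2}|f|_\lambda^2.$$
*Moreover,*
$$A^+\preceq H^+\Big(\sum_e\lambda_e\frac{\iota_e^2}{\langle w\rangle_e}b_eb_e^\mathsf T\Big)H^+.$$

*Proof.* If $y$ is the vector in the first display, then $\underline w\|y\|_\Lambda^2\le y^\mathsf TAy=\sum_e\lambda_e\langle f\rangle_eb_e^\mathsf Ty$. If $y=A^+h$, then $h^\mathsf TA^+h=y^\mathsf TAy=\sum_e\lambda_e\iota_e(b_e^\mathsf TH^+h)(b_e^\mathsf Ty)$. Apply Cauchy–Schwarz in each case. ∎

**Lemma B.4 (Poisson integrals).** *Let $k_u(e)$ be deterministic, and let $g$ be predictable with $\|g_u(e,s)\|_6\le\gamma$ for all $u,e,s$. Then*
$$\Big\|\sum_{e,s}\int k_u(e)g_u(e,s)\,d\tilde N_u^{e,s}\Big\|_6\le C\gamma\Big[\Big(\int\sum_e\lambda_ek_u(e)^2du\Big)^{1/2}+\sup|k|\Big].$$

*Proof.* Kunita's inequality [1, Theorem 4.4.23] states that, for predictable $h$,
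$$\mathbb E\Big|\sum_{e,s}\int h\,d\tilde N^{e,s}\Big|^6\le C\,\mathbb E\Big(\int|h_u|_\lambda^2du\Big)^3+C\,\mathbb E\int\sum_{e,s}\lambda_{e,s}h_u^6\,du.$$
Take $h=kg$ and let $V=\int\sum_e\lambda_ek_u(e)^2du$. The first expectation is at most $\gamma^6V^3$ by Minkowski's inequality. The second is at most $\gamma^6V\sup|k|^4$. ∎

## C Proof of the convergence guarantees

We first treat one phase as a linear system perturbed by its own sampling noise. We then control the anchors edge by edge, and finally compute the variance of the last phase.

Taking $C_0$ large, we may assume
$$\varepsilon\eta T\ge C_2\log T\ge1\tag{6}$$
for any prescribed constant $C_2$, which is chosen after $C_1$. It follows that $\sum_k\tau_k\le C_1J/\eta+\varepsilon T\le2\varepsilon T$. The final averaging window thus has length at least $(1-3\varepsilon)T$. We also use $\chi_2\le1/\eta$ throughout.

### C.1 Bounds for a single phase

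Fix deterministic weights in $[w_-,w_+]$, and offsets that are known at the start of the phase. Put
$$A=\sum_e\lambda_e\langle w\rangle_eb_eb_e^\mathsf T,\qquad x^*=A^+\sum_{e,s}\lambda_{e,s}r(e,s)b_e,\qquad\rho=w_-\eta/8.$$
We have $w_-\Lambda\preceq A\preceq w_+\Lambda$. For an eigenvalue $\mu\ge w_-/\chi_1$ of $A$, consider the scalar system
$$\dot x=v-\alpha\mu x,\qquad\dot v=-\eta v-\beta\mu x.\tag{7}$$
Let $\phi_t(\mu)$ be its first coordinate when started from $(1,0)$, and $G_t(\mu)$ its first coordinate when started from $(\alpha,\beta)$. Differentiating the first solution shows that $G_t(\mu)=-\dot\phi_t(\mu)/\mu$. We write $\phi_t,G_t$ for the corresponding matrix functions of $A$.

**Lemma C.1 (Mean dynamic).** *For all $t\ge0$ and all edges $e$,*
$$\|\phi_t\|\le\min(1,Ce^{-2\rho t}),\qquad\|G_tb_e\|\le C\alpha,\qquad\int_0^\infty e^{2\rho t}\|G_tb_e\|_A^2\,dt\le C\alpha.$$

*Proof.* The quantity $\beta\mu x^2+v^2$ does not increase along (7). Hence $|\phi_t(\mu)|\le1$ and $G_t(\mu)^2\le\alpha^2+\beta/\mu$. Since $b_e^\mathsf TA^+b_e\le2\chi_2/w_-$ and $\beta=\alpha^2/\chi_2$, the second bound follows.

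Let $\kappa=\beta+\alpha\eta\in[\beta,2\beta]$, $p=\eta+\alpha\mu$ and $q=\kappa\mu$. The Laplace transforms of $\phi_\cdot(\mu)$ and $G_\cdot(\mu)$ are
$$\frac{z+\eta}{z^2+pz+q}\qquad\text{and}\qquad\frac{\alpha z+\kappa}{z^2+pz+q}.$$
We have $p\ge8\rho$. Also $\kappa\mu/\eta\ge w_-\eta$ and $\kappa/\alpha\ge\eta$, so $q/p\ge4\rho$.

If the denominator has nonreal roots, then $|\phi_t(\mu)|\le(1+pt/2)e^{-pt/2}$. Otherwise its roots are $-z_1\ge-z_2$ with $z_1\ge q/p$, and $|\phi_t(\mu)|\le(1+(\eta+z_1)t)e^{-z_1t}$. In both cases $|\phi_t(\mu)|\le Ce^{-2\rho t}$.

A function with Laplace transform $(c_1z+c_0)/(z^2+p'z+q')$, where $p',q'>0$, has squared $L^2$ norm $c_1^2/(2p')+c_0^2/(2p'q')$. For $e^{\rho t}G_t(\mu)$, the coefficients are
$$c_1=\alpha,\quad c_0=\kappa-\alpha\rho\in[0,\kappa],\quad p'=p-2\rho\ge p/2,\quad q'=q-p\rho+\rho^2\ge q/2.$$
Therefore
$$\mu\int_0^\infty e^{2\rho t}G_t(\mu)^2dt\le\frac{\alpha^2\mu+2\kappa}p\le\alpha\Big(1+\frac4{\chi_2\mu}\Big).$$
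Summing over the spectral components of $b_e$ gives at most $\alpha(2+4b_e^\mathsf TA^+b_e/\chi_2)\le C\alpha$. ∎

The compensator of $\sum_{e,s}b_eg_t\,dN_t^{e,s}$ is $A(x^*-x_t)\,dt$. Variation of constants in (2) yields
$$x_t=(\mathbf I-\phi_t)x^*+y_t,\qquad y_t=\sum_{e,s}\int_0^tG_{t-u}b_e\,g_u(e,s)\,d\tilde N_u^{e,s}.\tag{8}$$
Thus $g$ solves the Volterra equation
$$g_t(e,s)=f_t(e,s)-w(e,s)\,b_e^\mathsf Ty_{t-},\tag{9}$$
with forcing $f_t=r-w\,b_e^\mathsf T(\mathbf I-\phi_t)x^*$.

We also consider (9) for other continuous forcings that are known at the start of the phase and satisfy $\sup|f|\in L^6$. In all cases $y$ is a component of a linear equation with finitely many jumps. So $g$ exists, is unique, depends linearly on $f$, and has bounded sixth moments on bounded time intervals. For the same reason, all iterates of the algorithm have finite moments.

**Lemma C.2 (Stability).** *If $\varepsilon_0$ is small enough, then, with suprema over $t\le\tau$, $e$ and $s$,*
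$$\sup\|g_t-f_t\|_6\le C\sqrt\alpha\,\sup\|f_t\|_6.$$
*Moreover, for $\sigma\in\{0,\rho\}$,*
$$\mathbb E\int_0^\tau e^{2\sigma t}|g_t|_\lambda^2\,dt\le4\,\mathbb E\int_0^\tau e^{2\sigma t}|f_t|_\lambda^2\,dt.$$

*Proof.* Apply Lemma B.4 with $k_u(e')=b_e^\mathsf TG_{t-u}b_{e'}$. By Lemma C.1, $\int\sum_{e'}\lambda_{e'}k_u(e')^2du\le C\alpha$ and $\sup|k|\le C\alpha$. Hence $\sup\|g-f\|_6\le C\sqrt\alpha\sup\|g\|_6$.

The Itô isometry gives
$$\mathbb E|g_t-f_t|_\lambda^2\le C\,\mathbb E\|y_t\|_A^2=C\int_0^t\sum_{e,s}\lambda_{e,s}\|G_{t-u}b_e\|_A^2\,\mathbb Eg_u(e,s)^2\,du.$$
Multiply by $e^{2\sigma t}$ and integrate in $t$. By Lemma C.1, the result is at most $C\alpha\,\mathbb E\int_0^\tau e^{2\sigma u}|g_u|_\lambda^2du$.

For small $\alpha$, both norms of $g-f$ are thus at most half the corresponding norm of $g$. The triangle inequality concludes. ∎

Averaging (8) over a window $[t_0,\tau]$ of length $\ell$, and using $G_t=-A^+\dot\phi_t$, we obtain
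$$\bar x=x^*-\bar\phi\,x^*+\frac1\ell\sum_{e,s}\int_0^\tau\Gamma_ub_e\,g_u(e,s)\,d\tilde N_u^{e,s},\qquad\Gamma_u=A^+\big(\phi_{(t_0-u)_+}-\phi_{\tau-u}\big).\tag{10}$$
Here $\bar\phi$ is the average of $\phi_t$ over the window. Lemma C.1 implies $\|A\Gamma_u\|\le2$ and
$$\|\Gamma_ub_e\|_\Lambda^2\le C\chi_2\min\big(1,e^{2\rho(u-t_0)}\big).\tag{11}$$

In an anchor phase, $A=\Lambda$ and the window is the whole phase. We then write $Pr=x^*$ and $Sr=\bar x$. Given the games, both are linear in $r$.

**Lemma C.3 (One anchor phase).** *If the phase has length $\tau\ge1/\eta$, then*
$$\mathsf N(Sr-Pr)\le\frac C{\sqrt{\eta\tau}}\big(\mathbb E|r|_\lambda^2\big)^{1/2},$$
$$\mathsf M(Sr-Pr)\le\frac C{\sqrt\tau}\max_{e,s}\|r(e,s)\|_6+\frac C{\sqrt{\eta\tau}}\mathsf M(Pr).$$

*Proof.* We have $\|\bar\phi\|\le C/(\eta\tau)$, and $\|Pr\|_\Lambda\le|r|_\lambda$ by Lemma B.3. This handles the term $\bar\phi x^*$ of (10) in both norms. It remains to bound the stochastic integral.

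The forcing satisfies $|f_t|_\lambda\le3|r|_\lambda$. By the isometry, (11) and Lemma C.2, the squared $\mathsf N$-norm of the integral is at most $C(\chi_2/\tau)\,\mathbb E|r|_\lambda^2$.

The forcing also satisfies $\|f_t(e,s)\|_6\le\|r(e,s)\|_6+2\sqrt{2\chi_2}\,\mathsf M(Pr)$. By Lemma C.2, $\sup\|g\|_6\le C\sup\|f\|_6$. For $\|h\|_{\Lambda^+}\le1$, the kernel $k_u(e)=h^\mathsf T\Gamma_ub_e/\tau$ satisfies
$$\int_0^\tau\sum_e\lambda_ek_u(e)^2du\le\frac4\tau,\qquad\sup|k|\le\frac{2\sqrt{2\chi_2}}\tau.$$
Lemma B.4 and $\chi_2\le1/\eta\le\tau$ give the second bound. ∎

### C.2 Error of the anchors

**Lemma C.4.** *Let $d_e=\hat\Delta_e-\Delta_e$ and $D=\sum_e\lambda_ed_e^6$. If $C_1$ is large enough, then $\mathbb ED\le C\mathcal R/(\varepsilon T)^3$.*

*Proof.* We decompose $a_k-\theta=Z_k+U_k$, where $Z_k$ is small in every direction and $U_k$ has small energy. Start from $Z_0=0$ and $U_0=-\theta$. In phase $k$, write $z_e=b_e^\mathsf TZ_{k-1}$ and split $r=r'+r''$, with
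$$r'(e,s)=\psi_s(\Delta_e+z_e)-\Psi_e(\Delta_e+z_e)-c_ez_e.$$
Set $Z_k=Z_{k-1}+Sr'/\overline c$ and $U_k=U_{k-1}+Sr''/\overline c$.

We use the following fact twice. If $\underline c\Lambda\preceq\Lambda'\preceq\overline c\Lambda$, then $\mathbf I-\Lambda^+\Lambda'/\overline c$ has operator norm at most $1-4\delta$ for $\|\cdot\|_\Lambda$.

**Study of $Z_k$.** Since $\langle r'\rangle_e=-c_ez_e$, we have $Pr'=-\Lambda^+\Lambda'Z_{k-1}$ with the deterministic matrix $\Lambda'=\sum_e\lambda_ec_eb_eb_e^\mathsf T$. Also $|r'|\le C(1+|z_e|)$, so $\|r'\|_6\le C(1+\sqrt{\chi_2}\,\mathsf M(Z_{k-1}))$. Lemma C.3 gives
$$\mathsf M(Z_k)\le\Big(1-4\delta+\frac C{\sqrt{\eta\tau_k}}\Big)\mathsf M(Z_{k-1})+\frac C{\sqrt{\tau_k}}.$$
As $\eta\tau_k\ge C_1$, the factor in parentheses is at most $1-3\delta$ for $C_1$ large. Summing a geometric series gives
$$\mathsf M(Z_k)\le C(\varepsilon T)^{-1/2}(1-\delta)^{-(J-k)/2}.\tag{12}$$

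**Study of $U_k$.** By the mean value theorem,
$$r''(e,s)=-\tilde c(e,s)\,b_e^\mathsf TU_{k-1}+\big(\Psi_e(\Delta_e+z_e)+c_ez_e\big),$$
with $\tilde c(e,s)\in[\underline c,\overline c]$. The contraction applies pathwise to the first term. By Lemma B.1, the second term is at most $C|z_e|^3$ in absolute value, and $\mathbb E\sum_e\lambda_ez_e^6\le\mathcal R\,\mathsf M(Z_{k-1})^6$. For $C_1$ large, Lemmas B.3 and C.3 give
$$\mathsf N(U_k)\le(1-3\delta)\,\mathsf N(U_{k-1})+C\sqrt{\mathcal R}\,\mathsf M(Z_{k-1})^3.$$
Insert (12). The resulting series is geometric because $(1-\delta)^{3/2}>1-3\delta$. Moreover $(1-3\delta)^J\le T^{-3}$, and $\|\theta\|_\Lambda^2\le B^2n/2\le B^2\mathcal R$ by (1). Therefore
$$\mathsf N(U_J)^2\le C\mathcal R/(\varepsilon T)^3.$$

Finally, $|d_e|\le\min\big(2B+1,\ |b_e^\mathsf TZ_J|+|b_e^\mathsf TU_J|\big)$. Hence $d_e^6\le C(b_e^\mathsf TZ_J)^6+C(b_e^\mathsf TU_J)^2$. Summing with weights $\lambda_e$ proves the lemma. ∎

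### C.3 Error of the last phase

Condition on $a_J$, so that the weights and offsets in (4) are deterministic. Let
$$\xi(e,s)=r(e,s)-w(e,s)\Delta_e=\omega(\hat\Delta_e)\big(\psi_s(\hat\Delta_e)-d_e\psi_s'(\hat\Delta_e)\big).$$
This array is bounded, and it satisfies
$$|\langle\xi\rangle_e|\le C|d_e|^3,\qquad|\langle w\rangle_e-\iota_e|\le C|d_e|,\qquad|\langle\xi^2\rangle_e-\iota_e|\le C|d_e|.\tag{13}$$
For the first bound, expand $0=\Psi_e(\Delta_e)$ around $\hat\Delta_e$, and note that $|\Psi_e''|\le C|d_e|$ between these two points by Lemma B.1. For the other two, both $\langle w\rangle_e$ and $\langle\xi^2\rangle_e$ are smooth in $\hat\Delta_e$ and equal $\iota_e$ when $d_e=0$.

Since $x^*-\theta=A^+\sum_e\lambda_e\langle\xi\rangle_eb_e$, Lemma B.3 gives $\|x^*-\theta\|_\Lambda^2\le CD$. It also gives $\|x^*\|_\Lambda^2\le Cn$.

The forcing in (9) is the sum of
$$f^1=\xi,\qquad f^2=w\,b_e^\mathsf T(\theta-x^*),\qquad f^3_t=w\,b_e^\mathsf T\phi_tx^*.$$
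Let $g^1,g^2,g^3$ be the corresponding solutions, and let $X^1,X^2,X^3$ be their contributions to the last term of (10). Then $\hat\theta-\theta=X^1+Y$, where
$$Y=(x^*-\theta)-\bar\phi x^*+X^2+X^3.$$

**Study of $Y$.** By (6), $e^{-2\rho t_0}\le T^{-3}$. So $\|\bar\phi x^*\|_\Lambda^2\le Cn/T^3$. Next, $|f^2|_\lambda^2\le CD$ and $|f_t^3|_\lambda^2\le Cne^{-4\rho t}$. We apply the isometry, (11) and Lemma C.2, with $\sigma=0$ for $X^2$ and $\sigma=\rho$ for $X^3$:
$$\mathbb E\|X^2\|_\Lambda^2\le\frac{C\chi_2\tau D}{\ell^2}\le CD,\qquad\mathbb E\|X^3\|_\Lambda^2\le\frac{C\chi_2\,n\,e^{-2\rho t_0}}{\rho\,\ell^2}\le\frac{Cn}{T^3}.$$
Since $\|\cdot\|_Q^2\le q_*\|\cdot\|_\Lambda^2$ on $\mathbf 1^\perp$, we obtain
$$\mathbb E\|Y\|_Q^2\le Cq_*\big(D+n/T^3\big).\tag{14}$$

**Study of $X^1$.** The variable $g^1_t(e,s)-\xi(e,s)$ is centered, and its variance is at most $C\alpha=C\varepsilon$ by Lemma C.2. Combining (13) with $|d_e|\le\varepsilon+\varepsilon^{-5}d_e^6$ gives
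$$\big\langle\mathbb E(g_t^1)^2\big\rangle_e\le(1+C\varepsilon)\langle w\rangle_e+C\varepsilon^{-5}d_e^6.$$
The isometry and (11) then yield
$$\mathbb E\|X^1\|_Q^2\le\frac{1+C\varepsilon}{\ell^2}\int_0^\tau\mathrm{Tr}(Q\Gamma_uA\Gamma_u)\,du+\frac{Cq_*\chi_2D}{\varepsilon^5T}.$$

By Lemma C.1, we have $\|A\Gamma_u\|\le Ce^{-2\rho(t_0-u)}$ for $u<t_0$, and $\|A\Gamma_u\|^2\le1+Ce^{-2\rho(\tau-u)}$ for $u\ge t_0$. Hence
$$\int_0^\tau\Gamma_uA\Gamma_u\,du\preceq(\ell+C/\eta)A^+\preceq(1+C\varepsilon)\,\ell A^+.$$

It remains to replace $A$ by $H$. By (13), $\iota_e^2/\langle w\rangle_e\le(1+C\varepsilon)\iota_e+C\varepsilon^{-5}d_e^6$. Also $\|H^+b_e\|_Q^2\le Cq_*\chi_2$. The second part of Lemma B.3 therefore gives
$$\mathrm{Tr}(QA^+)\le(1+C\varepsilon)\,\mathrm{Tr}(QH^+)+C\varepsilon^{-5}q_*\chi_2D.$$
As $\ell\ge(1-3\varepsilon)T$ and $\chi_2/T\le\varepsilon^2$, we conclude that
$$\mathbb E\|X^1\|_Q^2\le(1+C\varepsilon)\frac{\mathrm{Tr}(QH^+)}T+C\varepsilon^{-3}q_*D.\tag{15}$$

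### C.4 Combining the estimates

We use $\|X^1+Y\|_Q^2\le(1+\varepsilon)\|X^1\|_Q^2+(1+\varepsilon^{-1})\|Y\|_Q^2$ together with (14) and (15). Taking the expectation over $a_J$, and applying Lemma C.4 and $n\le2\mathcal R$, proves (5).

For $Q=\mathbf I$ we have $q_*=\chi_1$. Lemma B.2 gives
$$\mathcal R\le2\chi_2\sum_e\lambda_eR_e^2\le16\chi_2\,\mathrm{Tr}\,\Lambda^+\le C\chi_2\,\mathrm{Tr}\,H^+.$$
The second term of (5) is thus at most $C\varepsilon^{-6}\chi^2/T^2$ times the first. This ratio is at most $C\varepsilon$ when $T\ge\varepsilon^{-7/2}\chi$.

For $Q=hh^\mathsf T$ we have $q_*=h^\mathsf T\Lambda^+h\le Ch^\mathsf TH^+h$. By (1), the ratio is at most $C\varepsilon^{-6}\chi_2^2n/T^2$, which is at most $C\varepsilon$ when $T\ge\varepsilon^{-7/2}\chi_2\sqrt n$. This proves Proposition 3.6. ∎

## D Proof of the lower bounds

### D.1 Accuracy of arbitrary estimators

We use the van Trees inequality [9] on $\mathbf 1^\perp$. For a compactly supported prior with Lipschitz square-root density and Fisher information matrix $\mathcal J$, it states that
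$$\mathbb E\|\Pi(\hat\theta-\theta)\|^2\ge\mathrm{Tr}\big(T\,\mathbb EH(\theta)+\mathcal J\big)^+.$$

Let $H_0=H(\theta_0)$, and let $\varphi$ be the Gaussian density with mean $\theta_0$ and covariance $H_0^+/(\varepsilon T)$. Take the prior proportional to $\zeta^2\varphi$, where
$$\zeta(\theta)=\min\Big(1,\ \big(2-2\varepsilon^{-1}\max_e|b_e^\mathsf T(\theta-\theta_0)|\big)_+\Big).$$
Under $\varphi$, a union bound shows that $\zeta\ne1$ with probability at most $n^2\exp(-c\varepsilon^3T/\chi_2)\le1/2$. The normalizing constant of the prior is thus at least $1/2$.

Almost everywhere, $\nabla\zeta$ is zero or equals $\pm2b_e/\varepsilon$ for some edge $e$. Since $b_eb_e^\mathsf T\preceq2\chi_2\Lambda$,
$$\mathcal J\preceq4\varepsilon TH_0+C\varepsilon^{-2}\chi_2\Lambda\preceq C\varepsilon TH_0.$$
The support of the prior lies in $\Theta$, and $H(\theta)\preceq(1+C\varepsilon)H_0$ on it. The claim follows. ∎

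### D.2 Time needed by local systems

**The graph.** There are arbitrarily large 3-regular graphs whose spectral gap exceeds an absolute constant [13]. Take one, and call its vertices *hubs*. Subdivide every edge into a path of $m$ edges, and let $L_1$ be the Laplacian of the resulting graph, which has $n_1$ vertices.

The spectral gap of $L_1$ is of order $m^{-2}$. For the upper bound, use two tent functions of opposite signs on two different paths. For the lower bound, let $\bar f$ be the mean of a function $f$ over the hubs. Cauchy–Schwarz along each path, followed by expansion, gives
$$\sum_x(f_x-\bar f)^2\le Cm\sum_{v\text{ hub}}(f_v-\bar f)^2+Cm^2f^\mathsf TL_1f\le Cm^2f^\mathsf TL_1f.$$

Replace each vertex by a club of $m^2$ players, so that $n=m^2n_1$. Any two players in adjacent clubs play at rate $\nu/m^2$, where $\nu\in[1/3,1/2]$ is chosen so that $\mathrm{Tr}\,\Lambda=n$.

On functions that are constant on clubs, $\Lambda$ acts as $\nu L_1$. On functions with mean zero in every club, it acts as multiplication by $2\nu$ or $3\nu$. The projection of $b_e$ onto the first subspace has squared norm $2/m^2$. Therefore
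$$\chi_1\asymp m^2,\qquad\chi_2\asymp1,\qquad\mathrm{Tr}\,\Lambda^+\le C(m^2n_1+n)\le Cn.$$

**The prior.** Give the hubs independent values $\vartheta_v$ with density $\varrho(y)=\frac2B\cos^2(\pi y/B)$ on $[-B/2,B/2]$. This density has Fisher information $4\pi^2/B^2$. Interpolate linearly along the paths, and give player $i$ the value $\vartheta_i$ of its club. Then $\theta=\Pi\vartheta$ belongs to $\Theta$. The schedule, meaning the times and pairs of the games, is independent of $\vartheta$.

**Propagation of information.** Say that $j$ *reaches* $i$ if some path from $j$ to $i$ has games on its successive edges at increasing times in $[0,T]$. Given the schedule and the randomness of the system, $\hat\theta_i$ depends only on outcomes of games between players who reach $i$.

Each player has total rate at most $3/2$. Let $k=\lceil20T\rceil$. A union bound over paths shows that the probability that some player at distance at least $k$ reaches $i$ is at most $(3T/2)^k/k!\le1/4$.

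Let $S_i$ be the set of endpoints of those subdivided edges that contain the club of a player within distance $k$ of $i$. It lies in a ball of radius $k/m+2$ of the expander. For $T\le\frac1{40}m\log_2m$, this gives
$$|S_i|\le3\cdot2^{k/m+2}\le24\sqrt m.$$
We take the expander large enough, in terms of $m$, that $S_i\cap S_j=\emptyset$ for at least half of the ordered pairs $(i,j)$.

**The error.** Fix such a pair. With probability at least $1/2$, neither player is reached from distance $k$ or more. Condition on such a schedule, on the randomness of the system, and on independent uniform variables used to generate the outcomes.

Add a common amount to all the $\vartheta_v$ with $v\in S_i$. This leaves $\hat\theta_i$, $\hat\theta_j$ and $\vartheta_j$ unchanged, and increases $\vartheta_i$ by that amount. The error $E_{ij}=(\vartheta_i-\vartheta_j)-(\hat\theta_i-\hat\theta_j)$ therefore has derivative $1$ in this direction. We may assume it is square integrable. Integration by parts gives
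$$\mathbb E\Big[E_{ij}\sum_{v\in S_i}\frac{\varrho'(\vartheta_v)}{\varrho(\vartheta_v)}\Big]=-1.$$
By Cauchy–Schwarz, $\mathbb EE_{ij}^2\ge B^2/(4\pi^2|S_i|)\ge c/\sqrt m$. Removing the conditioning loses at most a factor $2$. Since $\|\Pi(\hat\theta-\theta)\|^2=\frac1{2n}\sum_{i,j}E_{ij}^2$, the Bayes risk is at least $cn/\sqrt m$. ∎

### D.3 Time needed by Elo

Take two clubs of $n/2$ players. Each pair within a club plays at rate $2/n$, and a single pair across the clubs plays at rate $1$. Then $\mathrm{Tr}\,\Lambda=n$. Internal edges have resistance $2$ and the bridge has resistance $1$, so $\chi_2=1$. The effective resistance between any two players is at most $5$, which gives $\chi_1\le\mathrm{Tr}\,\Lambda^+\le5n/2$.

Let $f$ equal $+1$ on one club and $-1$ on the other. Since $f^\mathsf T\Lambda f=4$, we have $\chi_1\ge n/4$. Take $\theta=Bf/2$.

An Elo update transfers at most $K$ points between the two opponents. Thus $f^\mathsf Tx$ is unchanged by internal games, and changes by at most $2K$ at a game on the bridge. Any weighted average $\hat\theta$ of past rating vectors therefore satisfies $\mathbb E|f^\mathsf T\hat\theta|\le2KT$. By Cauchy–Schwarz and Jensen's inequality,
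$$\frac1n\mathbb E\|\hat\theta-\theta\|^2\ge\Big(\frac B2-\frac{2KT}n\Big)_+^2,$$
which is at least $B^2/16$ when $T\le Bn/(8K)$. This completes the proof of Proposition 3.7. ∎
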